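# Safety implies liveness for coordinated path following of constant-speed aircraft in the open plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-wing aircraft can neither stop nor turn on the spot, so a team might be able to avoid collisions forever and yet be unable to reach its formation. We prove that this does not happen in the obstacle-free plane. Consider any number of aircraft with constant, possibly different, speeds and bounded turn rates of both signs. Suppose that they can fly their desired paths, either with bounded mutual distances or with turn rates bounded away from saturation. Then coordinated path following with clearance greater than $R$ is possible if and only if some maneuver keeps such a clearance forever and the desired formation eventually has it. Given a turn-rate margin, and allowing an arbitrarily small loss of clearance, safety need only be checked over a horizon linear in the number of aircraft. Under the same provisions, the transfer between two safe motions takes time linear in the size of the region containing its endpoints. The constants are large. The initial evasive maneuver is chosen jointly, and we show that no fixed information range suffices to choose it.

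## I. Introduction

Teams of fixed-wing aircraft monitor large areas by following prescribed paths with prescribed offsets. Before such a mission starts, the aircraft must reach their places without colliding. This involves two requirements: *safety*, that no two aircraft come too close, and *liveness*, that the formation is eventually reached. For aircraft that cannot brake, the two appear to conflict. In dense traffic each aircraft may be hemmed in by the others at every instant, and the team could be locked into a safe but useless pattern. In this paper, we show that no such pattern exists in the open plane. This determines exactly the initial states from which collision-free coordinated path following is possible.

**Related work:** Yao, Garcia de Marina, Sun and Cao [1], [2] coordinate robots on general paths by sharing the path parameter as a virtual coordinate. In [1], convergence is global for single integrators, the aircraft result concerns heading alignment, and the analysis of collision avoidance is left open. The work [3] adds a reactive avoidance field for curvature-constrained robots and validates it in simulations and experiments. The work [4] obtains collision-free transitions by expanding, morphing and contracting a formation, for robots that can vary their speed. Such robots can also be rearranged in time proportional to the size of the region, given enough separation [5].

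For constant-speed aircraft, existing guarantees rest on special safe states. The roundabout policy [6] is safe when discs containing the turning circles are initially disjoint, and its liveness for general teams is assessed statistically. The planner in [7] requires each plan to end in safe loiter patterns. The barrier functions in [8] certify safety through a prescribed evasive maneuver. The largest conceivable safe set is the complement of the inevitable collision states [9]. To our knowledge, it was not known whether a formation can be reached from all of this set. The recent planner [10] treats formation transitions at constant speed without a guarantee of finding one, and [11] assumes that the initial state is feasible. The classical reduction of nonholonomic planning to holonomic planning [12] needs small-time local controllability, which these aircraft lack.

**Contributions:** All results concern planar flight without obstacles.

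1. For flyable formations with bounded diameter or a turn-rate margin, we give a necessary and sufficient condition for collision-free coordinated path following (Theorem 4). The clearance may be arbitrarily small compared with the turning radius.
2. If $N$ aircraft can keep clearance $s$ with a turn-rate margin for a time $C_0N$, they can keep clearance $(1-\varepsilon)s$ forever. The constant does not depend on $N$ or on the positions. In sufficiently sparse traffic the horizon is independent of $N$ (Theorem 3).
3. With the same margin and loss, any safe motion can be joined to any other in time linear in the size of the region containing the endpoints. This order is optimal. The maneuvers in 2) and 3) are flown by a feedback law that tolerates small wind and localization errors (Theorems 2 and 3).
4. No deterministic law with a fixed information range is safe on the whole safe set for all $N$ (Proposition 1).

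The main idea is to deform the space of positions *and* the virtual coordinate by a map that is almost a dilation at every point. Such a map barely changes speeds and does not appreciably tighten turns, yet it can magnify the distances between nearby aircraft by any factor. Several ingredients are borrowed: radial stretch maps from quasiconformal geometry [13], the growing balls of Sandier and Jerrard [14], [15], three-phase grid routing [16], and weaving to lose forward speed [17]. We prove everything that we use.

**Notations:** We identify $\mathbb R^2$ with $\mathbb C$ and write $\iota$ for the imaginary unit. A $C^{1,1}$ curve $g$ with $g'\neq0$ has *heading* $\arg g'$, *turn rate* $\operatorname{Im}(g''/g')$ and *pose* $(g,\arg g')$. Conditions on second derivatives hold almost everywhere. The symbol $\|\cdot\|$ denotes the operator norm, and discs and balls are closed.

## II. Preliminaries

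We use the aircraft model of [1] at a common altitude, so conflicts cannot be resolved by climbing. For $i=1,\dots,N$, with $N\ge2$,

$$\dot p_i=v_ie^{\iota\theta_i},\qquad \dot\theta_i=u_i\in[a_i,b_i],\qquad a_i<0<b_i. \tag{1}$$

The speeds are constant. We choose units and positive constants $v_0,\omega_0,\omega$ such that

$$v_0\le v_i\le1,\qquad \omega_0\le |a_i|,\,b_i\le\omega .$$

A *motion* is a solution of (1) for the whole team, with measurable inputs. It has *margin* $\mu$ if $u_i\in[a_i+\mu,b_i-\mu]$ for all $i$. The *clearance* of a family of curves is $\inf_t\min_{i\ne j}|p_i(t)-p_j(t)|$.

For a team state $X=(p_i,\theta_i)_{i=1}^N$, let $V(X)$ be the supremum of the clearances of all motions on $[0,\infty)$ that start at $X$. Thus $V(X)$ is the best clearance available to a team that has no task other than avoiding collisions.

As in [1], aircraft $i$ has a desired path $f_i:\mathbb R\to\mathbb C$, whose parameter $w_i$ is a virtual coordinate. The desired offsets are $\Delta_{ij}=w_i^*-w_j^*$. The desired formation is therefore $F_i(w):=f_i(w+w_i^*)$, and its eventual clearance is

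$$c_F:=\liminf_{w\to\infty}\ \min_{i\ne j}|F_i(w)-F_j(w)|.$$

**Question:** A team that converges to the formation cannot have clearance above $V(X)$ or above $c_F$. Is there any other obstruction?

## III. Design of collision-free guides for multi-robot systems

### A. Mathematical problem formulation

**Problem 1.** Given an initial state $X$ and a safe distance $R\ge0$, find a motion from $X$ and continuous virtual coordinates $w_i(t)\to\infty$ that meet three objectives:

1. (**Path Following**) $p_i(t)-f_i(w_i(t))\to0$ for all $i$.
2. (**Motion Coordination**) $w_i(t)-w_j(t)\to\Delta_{ij}$ for all $i,j$.
3. (**Collision Avoidance**) The clearance on $[0,\infty)$ is greater than $R$.

Two assumptions on the desired paths are used, both only in Theorem 4.

**Assumption 1.** When $w$ is read as time, $F=(F_1,\dots,F_N)$ is a motion.

**Assumption 2.** The distances $|F_i-F_j|$ are bounded, or $F$ has a positive margin.

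Assumption 1 makes the feasibility assumption of [1] precise. Assumption 2 holds for all bounded paths, including self-intersecting and non-closed ones, and for straight lines.

We first construct reference curves that are slightly slower than the aircraft. Section IV shows how to track them. Fix $s>0$, $\varepsilon\in(0,1)$ and $\mu\in(0,\omega_0/2]$. From now on, a *constant* depends only on $s,\varepsilon,\mu,v_0,\omega_0,\omega$. Put

$$k=\frac{\mu}{60\omega},\quad h=\min\Big\{\frac{\varepsilon s}{12},\frac{\sqrt k}{12\omega}\Big\},\quad \alpha=k\omega h,\quad \zeta=\frac{\alpha^2}{36}, \tag{2}$$

$$\varrho=2/\omega_0,\qquad L=64\varrho+4s,\qquad \Lambda=4L/s. \tag{3}$$

Here $h$ is a sampling period, $\zeta$ a relative slowdown, $\varrho$ a turning radius, $L$ a grid spacing and $\Lambda$ a magnification factor.

A *guide* for aircraft $i$ is a $C^{1,1}$ curve $g$ satisfying

$$(1-2\zeta)v_i\le|g'|\le(1-\tfrac\zeta2)v_i,\qquad a_i+\tfrac\mu2\le\operatorname{Im}\frac{g''}{g'}\le b_i-\tfrac\mu2,\qquad \Big|\frac{g''}{g'}\Big|\le2\omega. \tag{4}$$

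### B. Design of the magnifier

Let $\eta\in(0,\varepsilon/4]$ be a small constant, to be fixed in Lemma 2. Let $\chi\ge0$ be a smooth radial function on $\mathbb R^3$ with integral one and support in the unit ball. Set $c_\chi=\int|\nabla\chi|$ and

$$\kappa=\Lambda^{1/\eta},\qquad r=\max\{1,\ s,\ 2c_\chi\Lambda/\eta\},\qquad C_0=8r\kappa.$$

A horizon $H>0$ is *sufficient* for $N$ given positions if at least one of the following holds:

- **(a)** Every disc of radius $2H$ contains at most $H/C_0$ of the positions.
- **(b)** All positions lie in one disc of radius $H/C_0$, and $H\ge C_0$.

In both cases $H\ge C_0$. The horizon $H=C_0N$ is always sufficient. For positions in a disc of radius $D\ge1$, so is $H=C_0D$.

Given a motion on $[0,H]$, we work with generalized coordinates $\xi=(x,\tau)\in\mathbb C\times\mathbb R=\mathbb R^3$. We call $(p_i(0),0)$ the *initial events* and $(p_i(H),H)$ the *final events*.

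**Lemma 1.** *If $H$ is sufficient for the initial positions, there is a smooth map $M:\mathbb R^3\to\mathbb R^3$, called a magnifier, with the following properties.*

- **(M1)** *Everywhere, $DM=\lambda(I+Z)$ with $1\le\lambda\le\Lambda$ and $\|Z\|\le\eta$. Moreover, $\|D^2M\|\le\eta$.*
- **(M2)** *$M$ is the identity near every initial event.*
- **(M3)** *$\lambda=\Lambda$ and $Z=0$ within distance $r$ of every final event. All final events are mapped into one plane $\tau=H'$, where $H'\le\Lambda H$.*

*Proof.* We first build a Lipschitz map $M_0$ such that, almost everywhere,

$$DM_0=\lambda_0(I+Z_0),\qquad 1\le\lambda_0\le\Lambda,\qquad\|Z_0\|\le\eta. \tag{5}$$

It will be the identity within distance $2r$ of the initial events. It will have $\lambda_0=\Lambda$ and $Z_0=0$ within distance $2r$ of the final events.

*Case (a).* Let $n_0=H/C_0$. Since speeds are at most one, every disc of radius $H$ contains at most $n_0$ of the points $p_i(H)$.

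For a group $G$ of aircraft and $\sigma\in[0,\ln\kappa]$, let $B_\sigma(G)$ be the ball of radius $2r|G|e^\sigma$ centered at the centroid $c_G$ of the final events of $G$. Start with singletons at $\sigma=0$ and increase $\sigma$. Whenever two balls meet, merge their groups, and repeat until all balls are disjoint.

A merged ball contains the two balls it replaces. Indeed, if these have centers $c_1,c_2$ and radii $r_1,r_2$, the new radius is $r_1+r_2$. The new center is at distance $r_2|c_1-c_2|/(r_1+r_2)\le r_2$ from $c_1$, and similarly for $c_2$. Hence the union of the balls increases with $\sigma$, and each ball contains the final events of its group.

No group has more than $n_0$ members. To see this inductively, merge two groups of size at most $n_0$. The new ball has radius at most $4r\kappa n_0\le H$ and is centered in the plane $\tau=H$, so it contains at most $n_0$ final events. Consequently all radii are at most $2r\kappa n_0=H/4$.

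Let $I_G$ be the interval of values of $\sigma$ during which $G$ is a group. Define

$$m_G(\xi)=\int_{I_G}\eta\Lambda e^{-\eta\sigma}\,\mathbf 1\{\xi\in B_\sigma(G)\}\,d\sigma,\qquad M_0(\xi)=\xi+\sum_Gm_G(\xi)\,(\xi-c_G).$$

The sum is finite. Each $m_G$ is a compactly supported Lipschitz function of $|\xi-c_G|$, so $M_0$ is Lipschitz.

Let $\sigma(\xi)$ be the first value at which $\xi$ is covered, and put $\sigma(\xi)=\ln\kappa$ if it is never covered. At each later value exactly one ball contains $\xi$. Therefore

$$\lambda_0(\xi):=1+\sum_Gm_G(\xi)=\Lambda e^{-\eta\sigma(\xi)}\in[1,\Lambda].$$

Off finitely many spheres, $\nabla m_G$ vanishes except in the open shell swept by $\partial B_\sigma(G)$ during $I_G$. Suppose that $\xi$ is in this shell, with $\xi\in\partial B_\sigma(G)$. The balls at that value of $\sigma$ are disjoint and contain all earlier balls. Hence $\sigma=\sigma(\xi)$, and $\xi$ lies in no other shell. With $e=(\xi-c_G)/|\xi-c_G|$, we get

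$$\nabla m_G=-\frac{\eta\lambda_0}{|\xi-c_G|}\,e,\qquad DM_0=\lambda_0(I-\eta\,ee^\top).$$

Outside the shells, $DM_0=\lambda_0I$. This proves (5).

Within distance $2r$ of a final event, $\sigma(\xi)=0$ and $DM_0=\Lambda I$. For $\tau<3H/4$, the map $M_0$ is the identity. Finally, $M_0$ commutes with reflection in the plane $\tau=H$.

*Case (b).* Center the disc at the origin, put $\ell_0=H/C_0+2r$, and set

$$M_0(\xi)=\lambda_0(\xi)\,\xi,\qquad\lambda_0(\xi)=\min\big\{\Lambda,\max\{1,(|\xi|/\ell_0)^\eta\}\big\}.$$

For $\ell_0<|\xi|<\kappa\ell_0$ we have $DM_0=\lambda_0(I+\eta ee^\top)$, where $e=\xi/|\xi|$. The map is the identity for $|\xi|\le\ell_0$, and $M_0(\xi)=\Lambda\xi$ for $|\xi|\ge\kappa\ell_0$. The required properties follow because $\kappa\ell_0+2r\le H$.

*Smoothing.* Let $M$ and $\lambda$ be the convolutions of $M_0$ and $\lambda_0$ with $r^{-3}\chi(\cdot/r)$. By (5),

$$\|DM-\lambda I\|\le\eta\lambda,\qquad \|D^2M\|\le2\Lambda c_\chi/r\le\eta.$$

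A radial kernel preserves affine maps, which gives (M2) and the first part of (M3). In case (a) it also preserves the reflection symmetry, so $H'=H$. In case (b), $H'=\Lambda H$. ∎

### C. Clearance analysis

The magnifier turns a safe motion into guides along which the team disperses.

**Lemma 2.** *Consider a motion on $[0,H]$ with margin $\mu$ and clearance at least $s$, where $H$ is sufficient for the initial positions. There are guides $g_i$ on a common interval $[0,T_1]$, with $T_1\le2\Lambda H$, that start at the initial poses and have clearance at least $(1-\varepsilon/2)s$. Their endpoints are at least $2L$ apart, and $|g_i'(T_1)|=v_i/(1+\zeta)$.*

*Proof.* Drop the index $i$. Write $\xi(\tau)=(p(\tau),\tau)$ and $M(\xi(\tau))=(y(\tau),t(\tau))$. We have $|\xi'|\le\sqrt2$ and $\xi''=(\iota uve^{\iota\theta},0)$. By (M1) and $\lambda\ge1$,

$$y'=\lambda\big(ve^{\iota\theta}+O(\eta)\big),\qquad t'=\lambda\big(1+O(\eta)\big),$$

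$$y''=\lambda\big(\iota uve^{\iota\theta}+O(\eta)\big),\qquad t''=\lambda\,O(\eta).$$

The implied constants here and below depend only on $v_0$ and $\omega$. In particular, $t$ increases from $0$ to $H'$.

Define $g(w)=y(\tau)$, where $w=(1+\zeta)t(\tau)$, and let $T_1=(1+\zeta)H'$. Then

$$|g'|=\frac{v\,(1+O(\eta))}{1+\zeta},\qquad\frac{g''}{g'}=\frac{y''/y'-t''/t'}{(1+\zeta)t'}=\frac{\iota u+O(\eta)}{(1+\zeta)t'}.$$

Fix $\eta=c\min\{\zeta,\mu,\varepsilon\}$, with $c=c(v_0,\omega)>0$ small enough. Then the speed bounds in (4) hold, and $(1+\zeta)t'\ge1$. The last numerator has modulus at most $2\omega$ and imaginary part in $[a+\mu/2,b-\mu/2]$. This interval contains zero, so division by a number at least one preserves it. Thus $g$ is a guide. Its initial pose and final speed are given by (M2) and (M3).

Now compare guides $i\ne j$ at the same value of $w$. They come from events $\xi=(p_i(\tau),\tau)$ and $\tilde\xi=(p_j(\tilde\tau),\tilde\tau)$, which need not be simultaneous. Let $\ell=|\xi-\tilde\xi|$. Integrating $DM$ along the segment between them gives

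$$M(\xi)-M(\tilde\xi)=\bar\lambda(I+\bar Z)(\xi-\tilde\xi),\qquad\|\bar Z\|\le\eta,$$

where $\bar\lambda\ge1$ is the mean of $\lambda$ on the segment. The last component of the left side is zero, so $|\tau-\tilde\tau|\le\eta\ell$. Hence

$$s\le|p_i(\tau)-p_j(\tau)|\le\ell+|\tau-\tilde\tau|\le(1+\eta)\ell,$$

and therefore

$$|g_i(w)-g_j(w)|\ge(1-\eta)\bar\lambda\ell\ge(1-2\eta)s\ge(1-\varepsilon/2)s.$$

At $w=T_1$ both events are final, so $\ell\ge s$. By (M3), $\lambda=\Lambda$ on a part of the segment of length at least $\min\{\ell,r\}\ge s$. The endpoint distance is thus at least $(1-\eta)\Lambda s\ge2L$. ∎

A dispersed team can be rearranged freely.

**Lemma 3.** *Consider two team states whose positions all lie in a disc of radius $D'\ge1$. Suppose that in each state the positions are at least $2L$ apart. There is a constant $C$ such that, for every $T_2\ge CD'$, the states are joined by guides on $[0,T_2]$ with speeds $v_i/(1+\zeta)$ and clearance at least $s$.*

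*Proof.* We first move points that are allowed to stop, with speed at most one and clearance at least $L/2$. Move each start and each goal straight to a nearest point of the lattice $L\mathbb Z^2$. Distances stay at least $(2-\sqrt2)L>L/2$. In lattice units and after a translation, all coordinates now lie in $\{0,\dots,n-1\}$, where $n=O(D')$.

*Row moves.* Suppose that the starts are distinct, the goals are distinct, and each point must go from abscissa $x$ to abscissa $x'$ in its own row, with $0\le x,x'<K$. Place a lane half a unit above each row. For $j=0,\dots,2K-1$, do the following:

1. The points with $x-x'+K=j$ step up to their lanes, while all others wait.
2. All points on lanes advance one unit to the right.

In the first step of round $j$, a point on a lane, or stepping onto it, has abscissa $x'-K+j$. These abscissas are distinct within a row. A point stepping up also has a different abscissa from those still waiting in its row. Points on a lane are half a unit above the waiting points, and points of different rows differ in height by at least half a unit. The clearance is therefore at least half a unit.

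After the last round each point is at $x'+K$. All points then move $K$ units to the left and step down. This takes time $O(K)$. Column moves are defined in the same way.

*Three phases.* Give the points integer colors $c_i\ge0$ so that two points with the same start row, or the same goal row, have different colors. Each point conflicts with at most $2n-2$ others, so a greedy choice uses at most $2n-1$ colors. Perform the moves

$$(x_i,y_i)\to(c_i,y_i)\to(c_i,y_i')\to(x_i',y_i').$$

The positions are distinct after each phase, so the row and column moves apply. Then move from the lattice points to the true goals. The total time is $O(D')$.

*Conversion to guides.* Two poses at distance at most $\ell$ can be joined by a left arc of radius $\varrho$, a common tangent, and another left arc of radius $\varrho$, as in [18]. This path has length at most $\ell+(2+4\pi)\varrho$. It stays within $2\varrho$ of the segment between the two positions.

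Any extra length $E\ge2\pi\varrho$ can be added at the start, as $\lfloor E/(2\pi\varrho)\rfloor$ full circles with a common radius in $[\varrho,2\varrho]$. Hence every length of at least $\ell+21\varrho$ is attained by a path within $4\varrho$ of the segment. At speed $v_i/(1+\zeta)$, this path has turn rate at most $\omega_0/2$ in modulus, so it is a guide.

Sample the plan for the points at $O(D')$ times, spaced at most $L/16$ apart. Assign the prescribed headings to the first and last samples, and heading zero to the others. Join consecutive poses by the paths above, using the same duration for all aircraft. Any duration of at least $2(L+21\varrho)/v_0$ is possible. During each step, a guide stays within $L/16+4\varrho\le L/8$ of its sample point. The clearance is thus at least $L/4\ge s$. ∎

**Theorem 1.** *Let $P$ be a motion on $[0,H]$ with margin $\mu$ and clearance at least $s$, and let $H$ be sufficient for its initial positions.*

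1. *There are guides on $[0,\infty)$ that start at the initial state of $P$ and have clearance at least $(1-\varepsilon/2)s$.*
2. *Let $Q$ be a motion on $[-H,0]$ with margin $\mu$ and clearance at least $s$, and let $H$ be sufficient for its final positions. Suppose that the positions $P(0)$ and $Q(0)$ lie in a disc of radius $D$. Then guides with clearance at least $(1-\varepsilon/2)s$ join the initial state of $P$ to the final state of $Q$. Their duration $T$ is a multiple of $h$, and $T\le C_1(H+D)$ for a constant $C_1$.*

*Proof.* For 1), continue each guide of Lemma 2 around a circle of radius $\varrho$. From then on, distances are at least $2L-4\varrho\ge s$.

For 2), note that $t\mapsto Q(-t)$ is a motion for the bounds $[-b_i,-a_i]$, with the same margin and the same $v_0,\omega_0,\omega$. Apply Lemma 2 to it and reverse the resulting curves. This gives guides for the original bounds that lead from a dispersed state to the final state of $Q$. Apply Lemma 2 to $P$ as well.

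Both dispersed states lie in a disc of radius $D+2\Lambda H$. Join them by Lemma 3, choosing $T_2$ so that the total duration is a multiple of $h$. Positions, headings and speeds agree at the junctions, so the concatenated curves are guides. ∎

*Remark 1.* The constant $C_0$ is exponential in $1/\eta$. This can be avoided when a motion stays in a disc $|x|\le D$, as it does on closed paths. Lemma 2 uses (M1)–(M3) only on a convex set containing the lifted trajectories. On $\{|x|\le D\}\times\mathbb R$, take

$$M(x,\tau)=\Big(\lambda(\tau)x,\int_0^\tau\lambda\Big),$$

where $\lambda$ rises from $1$ to $\Lambda$ on $[H/4,H/2]$ as a rescaled smooth step. Then $|\lambda'|=O(\Lambda/H)$ and $|\lambda''|=O(\Lambda/H^2)$. A horizon of order $r+\Lambda(D+1)/\eta$ therefore suffices, and this is polynomial in $1/\varepsilon$ and $1/\mu$.

## IV. Controller for the Dubins-car model

An aircraft is faster than its guide, so it must spend the excess distance by weaving. The next lemma does this exactly over one sampling period. As a result, errors do not accumulate during a long maneuver. We omit the index $i$.

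**Lemma 4.** *Let $q:[0,h]\to\mathbb C$ be $C^{1,1}$, with $\dot q=\rho ve^{\iota\psi}$. Suppose that $1-3\zeta\le\rho\le1$ and $\dot\psi\in[a+\mu/4,b-\mu/4]$. Then there are $A,B\in[-\alpha,\alpha]$ such that the heading*

$$\theta=\psi+\varphi,\qquad\varphi(t)=A\sin\frac{2\pi t}h+B\Big(1-\cos\frac{2\pi t}h\Big) \tag{6}$$

*satisfies $\dot\theta\in[a,b]$ and takes the aircraft from the initial pose of $q$ to its final pose.*

*Proof.* For all such $A,B$, we have $\varphi(0)=\varphi(h)=0$ and $|\dot\varphi|\le4\pi k\omega\le\mu/4$. It remains to match the final position.

Put $\beta=\omega h$. By (2), $\alpha=k\beta$, $\beta^2\le k/144$ and $k\le1/120$. Rotate the plane so that $\psi(0)=0$. Then $|\psi|\le\beta<1/100$ and $|\varphi|\le3\alpha\le\beta$. Writing $\langle\cdot\rangle$ for the mean over $[0,h]$, we need a zero of

$$J(A,B)=\big\langle\rho e^{\iota\psi}-e^{\iota(\psi+\varphi)}\big\rangle=-z+\big\langle e^{\iota\psi}(1-e^{\iota\varphi})\big\rangle,\qquad z=\big\langle(1-\rho)e^{\iota\psi}\big\rangle.$$

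Here $0\le\operatorname{Re}z\le\alpha^2/12$ and $|\operatorname{Im}z|\le2\beta\operatorname{Re}z$. Differentiation gives

$$\partial_B\operatorname{Im}J\le-\tfrac12,\qquad|\partial_B\operatorname{Re}J|\le2\beta. \tag{7}$$

When $B=0$, we have $\langle\varphi\rangle=0$ and $|\sin(\psi+\varphi)-\sin\psi-\varphi|\le2\alpha\beta^2$. Thus

$$|\operatorname{Im}J(A,0)|\le3\alpha\beta^2<\alpha/2.$$

By (7), there is a unique $B(A)\in[-\alpha,\alpha]$ with $\operatorname{Im}J(A,B(A))=0$. It is continuous in $A$ and satisfies $|B(A)|\le2|\operatorname{Im}J(A,0)|$. Consequently,

$$|\operatorname{Re}J(A,B(A))-\operatorname{Re}J(A,0)|\le4\beta\,|\operatorname{Im}J(A,0)|. \tag{8}$$

At $A=0$, this gives $\operatorname{Re}J(0,B(0))\le-(1-8\beta^2)\operatorname{Re}z\le0$.

On the other hand, the average of $\operatorname{Re}J(\alpha,0)$ and $\operatorname{Re}J(-\alpha,0)$ is

$$-\operatorname{Re}z+\Big\langle\cos\psi\,\Big(1-\cos\big(\alpha\sin\tfrac{2\pi t}h\big)\Big)\Big\rangle\ge-\frac{\alpha^2}{12}+\frac{\alpha^2}5.$$

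The right side of (8) is at most $12\alpha\beta^3\le\alpha^2/12$. Hence $\operatorname{Re}J(A,B(A))>0$ for at least one of $A=\pm\alpha$. The intermediate value theorem gives the required zero. ∎

The **control law** for a guide $g$ is as follows. At time $t_n=nh$, the aircraft measures its pose $(\hat p,\hat\theta)$. It forms the cubic polynomial $e$ determined by

$$e(t_n)=\hat p-g(t_n),\qquad\dot e(t_n)=|g'(t_n)|e^{\iota\hat\theta}-g'(t_n),\qquad e(t_{n+1})=\dot e(t_{n+1})=0.$$

On $[t_n,t_{n+1}]$, it applies the input $u=\dot\psi+\dot\varphi$ given by Lemma 4 for $q=g+e$.

We say that the *disturbances are at most $\delta$* if an unknown wind of modulus at most $\delta$ is added to $\dot p$, and every position and heading measurement has error at most $\delta$.

**Theorem 2.** *There is a constant $\delta_0>0$ with the following property. Let $g$ be a guide whose duration is infinite or a multiple of $h$. Suppose that the aircraft starts at the initial pose of $g$, and that the disturbances are at most $\delta\le\delta_0$. Then the control law is well defined, $u\in[a,b]$, and $|p(t)-g(t)|\le3h$ throughout. At each sampling time, the position error is at most $(1+2h)\delta$ and the heading error is at most $\delta$.*

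*Proof.* Assume the two error bounds at $t_n$; they hold at $t_0$. Then $|e|$, $|\dot e|$ and $|\ddot e|$ are at most a constant times $\delta$. By (4), for small enough $\delta_0$, the curve $q=g+e$ has speed in $[(1-3\zeta)v,v]$ and turn rate within $\mu/4$ of that of $g$. Thus Lemma 4 applies.

Without wind, its input would take the measured pose exactly to the pose of $g$ at $t_{n+1}$. The true heading differs from this nominal heading by at most $\delta$. The true position differs from the nominal one by at most $\delta+h\delta+h\delta$. This proves the bounds at $t_{n+1}$.

Between samples, $|p-g|\le(1+2h)\delta+(2+\delta)h$, which is at most $3h$ for small enough $\delta_0$. ∎

## V. Solvability and examples

### A. Finite look-ahead and transfer time

**Theorem 3.** *Suppose that some motion from $X$ has margin $\mu$ and clearance at least $s$ on $[0,H]$, where $H$ is sufficient for the positions of $X$; for example, $H=C_0N$. Let the disturbances be at most $\delta\le\delta_0$.*

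1. *The team can keep clearance at least $(1-\varepsilon)s$ forever.*
2. *For $Q$ and $D$ as in Theorem 1, the team can reach the final state of $Q$, up to the sampling errors in Theorem 2, with clearance at least $(1-\varepsilon)s$ and in time at most $C_1(H+D)$. The arrival is exact if $\delta=0$.*

*Proof.* Track the guides of Theorem 1 with the law of Theorem 2. The clearance is at least $(1-\varepsilon/2)s-6h\ge(1-\varepsilon)s$. ∎

For $D\ge1$, the choice $H=C_0D$ gives a transfer time $O(D)$, independent of $N$. This order is optimal, since an aircraft may have to cross the disc. Under condition (a), one horizon serves arbitrarily large teams. That condition allows tight clusters, because it limits only the number of aircraft in each disc of radius $2H$.

### B. The exact solvability condition

The next result needs no margin on the evasive maneuver and involves no $\varepsilon$.

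**Theorem 4.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if*

$$R<\min\{V(X),\,c_F\}.$$

*In that case, the path-following and coordination errors can be made zero in finite time.*

*Proof.* *Necessity.* Take a solution with clearance $c>R$. Clearly $V(X)\ge c$. Put $w=w_1-w_1^*$. Each $F_i$ is 1-Lipschitz, so the first two objectives give $p_i(t)-F_i(w(t))\to0$. The continuous function $w$ tends to infinity, and hence takes every sufficiently large value. It follows that $c_F\ge c$.

*Sufficiency.* Choose $R<s<s_1<\min\{V(X),c_F\}$, and choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)s>R$. There is a motion $P$ from $X$ with clearance at least $s_1$ on $[0,\infty)$. There is also a value $\underline w$ such that $F$ has clearance at least $s_1$ on $[\underline w,\infty)$.

We create a margin by dilating each trajectory about its own position at time zero. For $0<\gamma\le1$, let

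$$P_i^\gamma(t)=P_i(0)+(1+\gamma)\Big(P_i\big(\tfrac t{1+\gamma}\big)-P_i(0)\Big). \tag{9}$$

The state at time zero and the speeds are unchanged. The turn rates are divided by $1+\gamma$, so $P^\gamma$ has margin $\gamma\omega_0/(1+\gamma)$. If the mutual distances at time zero are at most $D_0$, its clearance is at least $(1+\gamma)s_1-\gamma D_0$.

Let $D_0$ bound the mutual distances in $X$, and also those in $F$ if they are bounded. Fix $\gamma$ with $\gamma D_0\le s_1-s$, and put $\mu=\gamma\omega_0/(1+\gamma)$. If the mutual distances in $F$ are unbounded, decrease $\mu$ so that $F$ has margin $\mu$, as Assumption 2 permits.

Now set $H=C_0N$ and $\bar w=\underline w+H$. Let $Q(t)=F(\bar w+t)$ on $[-H,0]$. If the mutual distances in $F$ are bounded, replace $Q$ by its dilation (9). In either case, $Q$ has margin $\mu$ and clearance at least $s$, and it ends at the state of $F$ at $\bar w$.

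By Theorem 3 with $\delta=0$, applied to $P^\gamma$ and $Q$, the team reaches this state at some time $T$ with clearance at least $(1-\varepsilon)s>R$. From then on it flies $F$. With $w_i(t)=w_i^*+\bar w+t-T$, all errors vanish for $t\ge T$. ∎

*Example 1.* Let $N$ identical aircraft with $a_i=-b_i$ fly equally spaced around their tightest circle, with distance $c$ between neighbors. Every input is saturated, and $c$ is much smaller than the turning radius when $N$ is large. For every $R<c$, Theorem 4 lets the team reverse its direction of travel and take any new cyclic order, with clearance greater than $R$.

*Example 2.* If all speeds and all initial headings agree, straight flight shows that $V(X)$ is the smallest initial distance. Such a team can join any formation satisfying Assumptions 1 and 2 whenever this distance and $c_F$ both exceed $R$.

### C. Information requirements

*Remark 2.* In flight, an aircraft uses only its own pose and the common guide parameter, which plays the role of the shared virtual coordinate in [1].

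Little else is needed to switch between two missions that each have margin $\mu$ and clearance $s$. The old mission serves as $P$, and the new one as $Q$. Use condition (b), and take the colors $c_i=i$ in Lemma 3, which changes the transfer time to $O(D+N)$. Each aircraft can then compute its guide from its own two paths, its label and common constants. No positions are exchanged or sensed.

From a general initial state, the evasive motion $P$ has to be chosen jointly. The next result shows that nearby information cannot suffice for this choice.

**Proposition 1.** *Let $v_i=1$, $[a_i,b_i]=[-1,1]$ and $R>0$, and fix $\ell,\tau_0>0$. Consider a deterministic law under which each aircraft's input on $[0,\tau_0]$ does not depend on the poses of aircraft that start farther than $\ell$ from it. Then, for some $N$ and some $X$ with $V(X)>R$, the law fails to keep clearance greater than $R$.*

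*Proof.* Let $\vartheta=\min\{\tau_0,1/4,R/4\}$. Choose an integer $n>\ell/R$ and a small $\gamma>0$. Place aircraft $j=0,\dots,2n$ abreast at the points $\iota(j-n)(R+\gamma)$, with heading $0$. With $\nu=\iota e^{\iota\vartheta}$, place an intruder with heading $2\vartheta$ at

$$p_0(0)-\big(R+\gamma+2(1-\cos\vartheta)\big)\nu.$$

Let the row turn left and the intruder turn right at full rate for time $\vartheta$, after which all fly straight. During the turn, the velocity of aircraft $0$ relative to the intruder is $-2\sin(\vartheta-t)\nu$. Their relative position therefore ends at $(R+\gamma)\nu$, and the other aircraft are farther from the intruder. Hence $V(X)\ge R+\gamma$.

Now take any motion with clearance greater than $R$. At time $\vartheta$, write the displacements from the maneuver above as $-d_j$ for the row and $d'$ for the intruder. Then

$$d_j=\int_0^\vartheta\big(e^{\iota t}-e^{\iota\theta_j(t)}\big)dt,\qquad|\theta_j(t)|\le t.$$

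It follows that $d_j$ lies in the cone of arguments $[\pi/2,\pi/2+\vartheta]$. Similarly, $d'$ lies in the cone of arguments $[\pi/2+\vartheta,\pi/2+2\vartheta]$. All these vectors have modulus at most $2\vartheta\le R/2$.

If $|d|\le R$ and $d$ makes an angle at most $\vartheta$ with a unit vector $e$, then

$$|(R+\gamma)e-d|\le R+\gamma-(\cos\vartheta-\sin\vartheta)|d|\le R+\gamma-|d|/2.$$

Applied to aircraft $0$ and the intruder, this gives $|d_0|\le|d_0+d'|\le2\gamma$. Applied to neighbors in the row, it gives $|d_{j+1}|\le2(\gamma+|d_j|)$. Thus $|d_n|\le2^{n+2}\gamma$.

The middle aircraft therefore has ordinate at least $1-\cos\vartheta-2^{n+2}\gamma$ at time $\vartheta$, which is positive for small $\gamma$. If the intruder's initial pose is reflected in the real axis, the same argument forces this ordinate to be negative. The two initial states agree within distance $\ell$ of the middle aircraft, so the law fails on one of them. ∎

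## VI. Conclusions and future work

For constant-speed aircraft in the open plane, and formations satisfying Assumptions 1 and 2, the best clearance compatible with coordinated path following has supremum $\min\{V(X),c_F\}$. With a turn-rate margin and a small loss of clearance, safety over a horizon linear in the team size implies safety forever, and the transfer time has optimal order. Both results follow from magnifying a safe motion in position and time together.

The constants are far from practical values, and the maneuvers use correspondingly large airspace. We have not addressed the efficient computation of the initial evasive motion, or disturbance rejection after the formation is reached. It remains open whether the horizon $O(N)$ can be reduced to $O(\sqrt N)$ or to a constant, and whether the supremum of the clearances is attained.
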